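# How Many Tokens Is a Cache Worth? The Cost of Moving a Prefix into the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

If a learned key–value cache is taken away from a transformer, how many tokens must fine-tuned weights generate to make up for it? Gupta et al. (2026) conjectured that weights have to write out, as tokens, what a cache supplies directly. We prove a quantitative form of this conjecture for constant-depth softmax transformers with MLPs and normalization, under greedy decoding on real-valued prompts. The cost has a threshold at the head dimension $D$. Every cache of length $m\le D^{1-\varepsilon}$ can be absorbed, with no generated tokens, into a model that is larger by constant factors. For $m\ge D^{1+\varepsilon}$ this fails at every constant depth. Above the threshold, a slot can be worth almost a full token. We give an $L$-layer backbone that answers a task immediately with a cache, while every weight update, including full fine-tuning, must first generate at least $m^{1-3/(L+1)}$ tokens, and some update succeeds with $2m+1$. The lower bounds are unconditional, and they hold even when the cache has a vanishing fraction of the model's parameters.

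## 1 Introduction

Prefix tuning (Li and Liang, 2021) adapts a frozen transformer by giving each attention head $m$ learned key–value pairs. In their study of ReasonCache, Gupta et al. (2026) found that a prefix-tuned model was more accurate than supervised fine-tuning on GPQA-Diamond, with responses 34% shorter. They conjectured that knowledge held in weights has to be *externalized* into the context before it can be used, whereas a cache is already there.

Their theory supports this for one attention layer. A LoRA update (Hu et al., 2022) cannot add more value directions than the rank of the context, a restriction they call the *carrier bottleneck*. That argument does not bound the length of a response. It says nothing once the context spans the value space of a head. It also omits the MLPs, which fine-tuning might use to do the work of the cache. We therefore ask:

> *If a model with a cache of length $m$ answers immediately, how many tokens must a cache-free model of comparable size generate to give the same answers?*

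The answer depends on how $m$ compares with the head dimension $D$. Our contributions are:

- **A threshold.** Caches of length at most $D^{1-\varepsilon}$ can be removed at no cost in tokens. At length $D^{1+\varepsilon}$, a two-layer cached model can force every comparable cache-free model, of any constant depth, to generate $D^{1+\Omega(1)}$ tokens (Theorem 1).
- **A nearly tight price.** On prompts of length $n$, any cache can be replaced by $m+n+1$ generated tokens. On a suitable backbone, every weight update needs nearly $m$ (Theorem 2).
- **A mechanism.** The scarce resource is the number of nonlinear operations per input coordinate. We show this by counting connected components, which gives chain-of-thought lower bounds even for prompts much shorter than the model's width.

## 2 Prefix Tuning and Generation

### 2.1 Attention and the Cache

As in the analysis of Gupta et al., a prompt is a sequence of real vectors, here $x_1,\dots,x_n\in[-1,1]^d$. Position $0$ is a start position. The initial state $h_i$ is $\pi_0$ at the start, $\pi_i+Ex_i$ on the prompt, and $\pi_i+e_\sigma$ at a generated token $\sigma$. All these embeddings count as weights.

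Let $\rho(h)=h/\sqrt{1+\|h\|^2}$, which is RMSNorm up to scaling. A head computes $q_i,k_i,v_i$ as linear functions of $\rho(h_i)$. With a cache $(P_K,P_V)$ of length $m$, its output is

$$
y_i=\frac{\sum_{s=1}^m e^{\langle q_i,(P_K)_s\rangle}(P_V)_s+\sum_{j\le i}e^{\langle q_i,k_j\rangle}v_j}{\sum_{s=1}^m e^{\langle q_i,(P_K)_s\rangle}+\sum_{j\le i}e^{\langle q_i,k_j\rangle}} .
$$

Every head of every layer has its own cache. The model is *cache-free* if $m=0$.

A layer has two sublayers. The first adds a linear function of the head outputs to $h_i$. The second adds the gated MLP $W_3\big(\phi(W_1\rho(h_i))\odot W_2\rho(h_i)\big)$, where $\phi$ is ReLU or SiLU. After the last layer, the next-token logits are $U\rho(h_i)$.

### 2.2 Inference

A *task* is a pair of disjoint sets of prompts, with answers YES and NO. Decoding is greedy, with near-ties broken arbitrarily. Precisely, a *run* repeatedly emits any token whose logit is within $1$ of the largest, and stops at YES or NO. Rescaling $U$ turns any inverse-polynomial tolerance into $1$.

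A model **solves the task with $T$ tokens** if, on every prompt of the task, every run gives the right answer after at most $T$ other tokens. These tokens may depend on the prompt in any way.

## 3 Theoretical Results

All proofs are in Appendix A.

### 3.1 Setting and Notation

Let $d=HD\to\infty$, with $D\ge d^{\alpha}$ for a fixed $\alpha>0$. *Polynomial* means $d^{O(1)}$ and *negligible* means $d^{-\omega(1)}$. Logarithms are natural, and $p=\lceil\log^2d\rceil$.

A *model* has:

- a constant number of layers, each with $H$ heads of dimension $O(D)$;
- residual width, MLP width and vocabulary size $O(d)$;
- weights and cache entries of polynomial magnitude.

The lengths $n,m,T$ are polynomial. Hidden constants may depend on the model, and all statements hold for sufficiently large $d$. A *weight update* replaces the weights of a backbone by arbitrary ones of polynomial magnitude. This covers full fine-tuning and LoRA of every rank.

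### 3.2 Two Ways to Remove a Cache

**Proposition 1 (Absorption).** *Fix $\varepsilon\in(0,1)$. If a model with a cache of length $m\le D^{1-\varepsilon}$ solves a task with $T=0$, then so does some cache-free model.*

**Proposition 2 (Unpacking).** *If an $L$-layer model with a cache of length $m$ solves a task with $T=0$, then some $(L+1)$-layer cache-free model solves it with $T=m+n+1$.*

Absorption evaluates the cache inside the MLPs. Unpacking is externalization in a literal sense: the model generates $m$ positions that hold the cache, and then processes the prompt again behind them.

### 3.3 A Separating Task

Let $b=\Theta(D)$ with $b\le D/2$. In the task $\mathrm{Roots}(n,b,N)$, each prompt vector lists $Hb$ points of the unit circle, padded with zeros. The prompt thus holds $\nu=nHb$ complex numbers $z_1,\dots,z_\nu$. Put

$$
\Phi(z)=\sum_{j=1}^{\nu}\big(1-\operatorname{Re}z_j^N\big).
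$$

The answer is YES if $\Phi\le1$ and NO if $\Phi\ge2$. The task asks whether the prompt is close to a list of $N$-th roots of unity.

**Proposition 3 (Reach of a Cache).** *Fix $K\ge1$ and let $b=\lfloor D/(2K+3)\rfloor$. For $m\ge D\log^3d$ there is an integer $M\ge m/(D\log^2d)$ such that, for every $n$, a $(K+1)$-layer model with a cache of length $m$ solves $\mathrm{Roots}(n,b,M^K)$ with $T=0$.*

**Proposition 4 (Reach of Weights).** *For every $L$ there is a constant $C_L\ge1$ with the following property. Suppose an $L$-layer cache-free model solves $\mathrm{Roots}(n,b,N)$ with $T$ tokens, and $R:=(n+T+1)/n\le D/\log d$. Then*

$$
N\le\Big(1+\frac nD\Big)^{L+1}(R\log d)^{C_L}.
$$

### 3.4 Characterizing the Token Cost of a Cache

**Theorem 1 (Threshold at the Head Dimension).** *Fix $\varepsilon\in(0,1)$.*

1. *If $m\le D^{1-\varepsilon}$, every task solved with a cache of length $m$ and $T=0$ is solved by a cache-free model with $T=0$.*
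2. *If $m\ge D^{1+\varepsilon}$, then for every prompt length $1\le n\le D$ there is a task that a two-layer model with a cache of length $m$ solves with $T=0$, and on which, for every $L$, every $L$-layer cache-free model needs $T\ge nD^{\delta}$. Here $\delta=\delta(\varepsilon,L)>0$.*

The second theorem compares the two kinds of adaptation on a single backbone.

**Theorem 2 (Price of a Long Cache).** *Fix $L\ge3$ and let $\gamma=1-3/(L+1)$. There is a constant $C$ such that, for every $m\ge D\log^{4C}d$, there are an $L$-layer backbone and a task with these properties.*

1. *With a cache of length $m$, the frozen backbone solves the task with $T=0$.*
2. *Without a cache, every weight update that solves the task has*
$$
T\ \ge\ \frac{D\,(m/D)^{\gamma}}{\log^Cd}\ \ge\ m^{\gamma}.
$$
3. *Without a cache, some weight update solves the task with $T\le2m+1$.*

**Interpretation.** The exponent $\gamma$ tends to the optimal value $1$ as the depth grows. When $m/D$ is polylogarithmic, the two bounds agree up to polylogarithmic factors at every depth.

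The novelty subspaces of Gupta et al. lie in the value space of a head, so their dimension stops growing by $m=D$. The token cost begins at that point. Below it, the advantage of a cache can be recovered with constant factors in width and depth. Above it, no constant factors suffice in general.

### 3.5 An Illustrative Example

Take $H=D=\sqrt d$ and $m=d^{3/4}$. The cache has $O(d^{7/4})$ entries, while the backbone's matrices have $\Theta(d^2)$. By Theorem 2, retraining all of them still leaves a chain of thought of length $d^{3/4-O(1/L)}$. The intuition is as follows.

**Why the cache succeeds.** A head gives each of its $b$ points a private plane, containing a ring of about $m/b$ keys. As the keys go once around the circle, the values go around $M$ times. One softmax then computes $z\mapsto z^M$ for all $b$ points at once.

**Why a short response fails.** In each layer, a token carrying $\Theta(d)$ points meets $O(d)$ neurons and $O(H(n+T))$ attention scores. That is $O(1+(n+T)/D)$ nonlinear operations per point, against about $m/D$ with the cache. The cache obtains these operations cheaply, since a slot in one head costs $O(D)$ parameters and a neuron costs $\Theta(d)$.

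**Why a long response succeeds.** Each generated token adds one key to every head. After $m$ tokens the two counts agree.

## 4 Related Work

**Prefixes and weights.** The closest result is the one-layer separation of Gupta et al. (2026). Li et al. (2026) show that a generic prefix cannot be merged exactly into a single head, and leave whole networks outside their scope. Theorem 1 treats whole networks, and asks only that the answers be preserved. In the opposite direction, Petrov et al. (2024a) show that a prefix cannot change relative attention within its own layer. Sukhbaatar et al. (2019) replace MLPs by learned key–value slots; Theorem 1 locates where this exchange can be reversed.

**The value of generated tokens.** Filler tokens can add computational power (Pfau et al., 2024; London and Kanade, 2025). Amiri et al. (2025) prove chain-of-thought lower bounds for hard attention. The multi-layer lower bounds of Chen et al. (2024) use communication, and need prompts much longer than the width. Gai et al. (2026) show that an inference-time scaffold cannot be internalized with logarithmically many tokens, assuming $\mathsf{NL}\not\subseteq\mathsf{TC}^0$.

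**Techniques.** Counting components to obtain lower bounds follows Ben-Or (1983), and composing oscillations follows Telgarsky (2016). The stage-by-stage count is due to Bartlett et al. (1998). Yang et al. (2026) apply it to the VC dimension of hard-attention transformers. Dooley et al. (2026) bound components for real-valued transformers without restricting the weights, but their bound of $2^{O(n^4)}$ is too large for our purpose. We handle softmax by guessing one integer per head and position.

The constructions also borrow the gating identity of He et al. (2022), the kernel view of a prefix in Petrov et al. (2024b), the local Taylor approximations of Yarotsky (2017), and the blockwise maximum of Safran et al. (2024).

## 5 Discussion

The externalization conjecture holds in a precise worst-case sense. A cache somewhat longer than the head dimension can save almost one generated token per slot, against every weight update. A shorter cache saves nothing that a constant-factor larger model could not also save.

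**Limitations and future work.** The results concern expressivity on a constructed backbone. They do not show that this mechanism causes the verbosity observed in trained models, and the logarithmic losses make the bounds uninformative at current sizes. The lower bound uses a continuum of prompts and correctness of every run, so discrete prompts and bounded-error sampling remain open. Its proof applies unchanged with rotary position encodings, but the constructions use learned absolute positions.

## Appendix A: Supplementary Proofs

**Lemma 1 (Stability).** *In any model, states and attention scores have polynomial size. Errors of size $\eta$, introduced at every position in the embedding and after each sublayer, change all states and logits by at most $d^{O(1)}\eta$.*

*Proof.* The map $\rho$ is $1$-Lipschitz and takes values in the unit ball. So scores, values and MLP outputs are polynomially bounded, and they are Lipschitz with polynomial constants for the distance $\max_i\|h_i-h_i'\|$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Each sublayer therefore adds a vector of polynomial size and has a polynomial Lipschitz constant. There are constantly many sublayers. ∎

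### A.1 Proof of Proposition 1 (Absorption)

Let $\delta=\alpha\varepsilon/2$. Here *accurately* means to within $d^{-C}$, for any prescribed constant $C$.

A *circuit* is a constant-depth computation that is run at every position. Its inputs are $x_i$, with $x_0=0$, and $O(d)$ position-dependent constants of polynomial size. Its gates compute $uv$, $\mathrm{ReLU}(u)$ or $\phi(u)v$, where $u,v$ are affine forms in earlier values with polynomial coefficients. It may also contain attention steps, with $H$ heads of dimension $O(D)$ whose queries, keys and values are such affine forms.

**Step 1: a cache-free model accurately runs any circuit with $O(d)$ gates.** Use the state $(1,\eta g)$, where $g$ has one coordinate for each input and each computed value. A linear function of $\rho(1,\eta g)$ returns $(1,g)$ multiplied by $1+O(\eta^2\|g\|^2)$. Both activations satisfy

$$
uv=(\phi(u)-\phi(-u))v,\qquad|\eta\,\phi(u/\eta)-\mathrm{ReLU}(u)|\le\eta .
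$$

So one sublayer evaluates one level of the circuit, and writes the results into fresh coordinates with the factor $\eta$. The circuit's values and local Lipschitz constants are polynomial and do not depend on $\eta$. A small inverse-polynomial $\eta$ therefore suffices.

**Step 2: scalar functions.** For any constant $c$, circuits with $O(d^\delta)$ gates accurately compute $e^t$ on $[-d^c,c]$, and $t^{-1}$, $t^{-1/2}$ and $\log t$ on $[d^{-c},d^c]$.

For the last three, take a geometric grid of ratio $1+d^{-\delta/2}$. For $e^t$, replace $t$ by $\max(t,-p)$ and take a grid of spacing $d^{-\delta/2}$. Each grid has $O(d^{\delta/2}p)$ points. At each grid point, multiply the piecewise-linear hat function by the Taylor polynomial of constant degree $r$. Sum these products. This takes $O(1)$ gates per point, and the error $d^{O(c)-r\delta/2}$ is small enough for large $r$.

**Step 3: approximate maxima.** Given at most $\lceil d^\delta\rceil$ numbers $s_j$ of polynomial size, put

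$$
w_j=\mathrm{ReLU}\Big(1-\sum_l\mathrm{ReLU}(s_l-s_j)\Big).
$$

A maximizer has $w_j=1$, and $w_j>0$ implies $s_j>\max_ls_l-1$. So $\sum_jw_js_j/\sum_jw_j$ is within $1$ of the maximum. By Step 2, we can compute the maximum to within $2$ using $O(d^{2\delta})$ gates. A constant-depth tree of these blocks finds the maximum of $m+1$ numbers to within $O(1)$, using $O(md^{2\delta})$ gates.

**Step 4: simulation.** Normalization and the MLP take $O(d)$ gates by Step 2.

Consider a head of the cached model. Its key and value at position $0$ do not depend on the prompt, so treat them as slot $m+1$ of the cache. At position $i\ge1$, compute the cache scores $s_j$ and an approximate maximum $\mu$. Then compute accurately

$$
Z=\sum_je^{s_j-\mu},\qquad\zeta_i=\mu+\log Z,\qquad\bar y_i=Z^{-1}\sum_je^{s_j-\mu}(P_V)_j .
$$

Step 2 applies because $\Omega(1)\le Z\le O(m)$. The exact values of $\zeta_i$ and $\bar y_i$ do not depend on $\mu$.

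Now run an attention step with query $(q_i,\zeta_i)$. Positions $j\ge1$ have key $(k_j,0)$ and value $(v_j,0)$, while position $0$ has key and value $(0,1)$. Multiplying by a positional flag makes this distinction. The output is $(y,w)$, where $y$ is the contribution of the prompt and $w$ is the attention mass of the cache. The original head output is $y+w\bar y_i$.

The total number of gates is $O(d+Hmd^{2\delta})=O(d)$, since $md^{2\delta}\le D$. By Lemma 1 and Step 1, a cache-free model reproduces the logits at position $n$ to within $1/8$. The right answer originally led by more than $1$, and it does so again after we double the logits. ∎

### A.2 Proof of Proposition 2 (Unpacking)

Call the cached model $\mathcal A$. The new model $\mathcal B$ emits $m+n+1$ copies of a new token with zero embedding. The first $m$ generated positions are *slots*. The remaining ones are *replays*, indexed $0,\dots,n$.

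**States.** The state of $\mathcal B$ has three blocks.

- The *input block* is $\eta x_i$ on the prompt and zero elsewhere.
- The *static block* is set by the position embeddings and never changes. At slot $s$ it stores the $s$-th cached key and value of every head and layer, which is $O(d)$ numbers. These storage coordinates are zero at other positions. The block also holds the labels, targets and flag used below. A padding coordinate makes its squared norm equal to $\lambda^2-1$ at every position, for a polynomial $\lambda$.
- The *main block* starts at $\lambda\pi_i$ at replay $i$, where $\pi_i$ is the embedding used by $\mathcal A$. It starts at zero elsewhere.

**Masks.** Suppose each position has an integer label $\ell_j$ and an integer target $\tau_i$. Store $1$, these integers and their squares in the static block. Three extra head dimensions then add

$$
-\Gamma(\tau_i-\ell_j)^2\Big/\sqrt{(1+\|h_i\|^2)(1+\|h_j\|^2)}
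$$

to the score. We first analyze the hard mask, under which position $i$ sees only those $j\le i$ with $\ell_j=\tau_i$. This set will always be nonempty.

**First layer.** Let $\ell_j=j$. Replay $i$ targets $i$, and all other positions target $0$. The heads copy the input block, $D$ coordinates each, and the MLP is zero. With suitable scaling, the main block of replay $i$ becomes $\lambda(\pi_i+Ex_i')$, where $x_0'=0$ and

$$
x_i'=\frac{\lambda x_i}{\sqrt{\lambda^2+\eta^2\|x_i\|^2}} .
$$

All other main blocks remain zero.

**Remaining layers.** The label is $0$ at the start, $2$ on the prompt, and $1$ on slots and replays. Replays target $1$, and all other positions target $0$. Apply the matrices of $\mathcal A$ to the main part of the normalized state, and multiply what they write by $\lambda$. To each key and value, add $\lambda$ times the corresponding normalized storage coordinates.

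Positions other than replays see only the zero value at position $0$, and the MLP maps zero to zero. Their main blocks therefore stay zero. A slot thus has normalizer $\lambda$ and presents exactly the cached key and value. At a replay with main block $\lambda h$, the main part of the normalized state is exactly $\rho(h)$. By induction, the replays carry $\lambda$ times the states of $\mathcal A$ on the prompt $x'$.

**Output.** By Lemma 1 for $\mathcal A$, an inverse-polynomial $\eta$ makes its logits on $x'$ and $x$ differ by at most $1/8$. Read these logits from the main block and double them. At the last replay, the right answer then leads by more than $3/2$. Give the new token a logit equal to a large polynomial multiple of a normalized flag, which is negative at the last replay and positive elsewhere.

All states and unmasked scores in this computation have polynomial bounds that do not depend on $\Gamma$. A polynomial $\Gamma$ therefore makes the attention on masked positions negligible. By Lemma 1 for $\mathcal B$, the soft mask changes the logits only negligibly. ∎

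### A.3 Proof of Proposition 3 (Reach of a Cache)

Put

$$
M=\Big\lfloor\frac{m}{b(p+1)}\Big\rfloor,\qquad J=M(p+1),\qquad\beta=2M^2,\qquad\omega=e^{2\pi\mathrm i/J}.
$$

Then $bJ\le m$. Since $b\le D/5$, we also have $M\ge m/(D\log^2d)\ge\log d$.

**A Fourier identity.** Let $\xi,\xi'$ be independent Poisson variables of mean $M^2$, and let $a_r=\Pr(\xi-\xi'=r)$. The characteristic function of $\xi-\xi'$ is $e^{\beta(\cos t-1)}=\sum_ra_re^{\mathrm irt}$. Hence

$$
\frac1J\sum_{s=0}^{J-1}e^{\beta(\cos(\theta-2\pi s/J)-1)}\,\omega^{js}=\sum_{r\equiv j\ (\mathrm{mod}\ J)}a_re^{\mathrm ir\theta}.\tag{1}
$$

For $j\in\{0,M\}$, every term with $r\ne j$ has $|r|\ge Mp$. By Markov's inequality, these terms have total size at most

$$
2e^{-p}\,\mathbb E\,e^{(\xi-\xi')/M}=2e^{-p+2M^2(\cosh(1/M)-1)}\le2e^{2-p},
$$

which is negligible.

Stirling's bound gives $\Pr(\xi=M^2)\ge1/(eM)$. Also,

$$
\frac{\Pr(\xi=M^2+M)}{\Pr(\xi=M^2)}\ge(1+1/M)^{-M}\ge\frac1e .
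$$

Thus $a_0,a_M\ge e^{-3}M^{-2}$.

**One head.** Let the query be $(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_b})\in\mathbb C^b\subseteq\mathbb R^D$. For each $c\le b$ and $0\le s<J$, use a slot supported in the $c$-th plane, with key $\beta\omega^s$ and value $(ba_0/a_M)\,\omega^{Ms}$. These entries have polynomial size. The unused slots and all context keys and values are zero.

Divide the numerator and denominator of the attention output by $Je^\beta$. By (1), up to negligible errors, the numerator in plane $c$ is $ba_0e^{\mathrm iM\theta_c}$ and the denominator is $ba_0$. The zero keys contribute at most $(m+n+1)e^{-\beta}$, which is also negligible. So the head outputs $(e^{\mathrm iM\theta_c})_{c\le b}$ with negligible error. On the zero query it outputs zero, since $\sum_s\omega^{Ms}=0$.

**The model.** Use blocks $0,\dots,K$ of $2Hb$ coordinates each, one constant coordinate, and one output coordinate. These fit in dimension $d$. A prompt position starts with its points in block $0$ and with the constant equal to $1$. Position $0$ starts at zero, and all MLPs are zero.

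Layer $\ell\le K$ reads block $\ell-1$, with $b$ points per head, and writes the $M$-th powers into block $\ell$. In the error-free computation, every prompt position enters layer $\ell$ with normalizer $\sqrt{2+\ell Hb}$, which the projections undo. Position $0$ stays at zero. After $K$ layers, block $K$ holds the numbers $z_j^N$, where $N=M^K$.

In layer $K+1$, all scores and cache entries are zero. One head assigns each prompt position the value $\sum_j(1-\operatorname{Re}z_j^N)-3/(2n)$, where the sum is over that position's points. At position $n$, the head writes $(\Phi-3/2)/(m+n+1)$ to the output coordinate.

Let the logits of NO and YES be opposite polynomial multiples of this coordinate. Since $|\Phi-3/2|\ge1/2$, a large multiple and Lemma 1 give the right answer a logit of at least $2$. ∎

### A.4 Proof of Proposition 4 (Reach of Weights)

A *sign condition* on a family of polynomials is the set on which each has a prescribed sign in $\{-,0,+\}$.

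**Fact (Basu, Pollack and Roy, 2005).** *For $s$ polynomials of degree at most $\Delta$ on $\mathbb R^\nu$, the total number of connected components of all nonempty sign conditions is at most $\sum_{j=0}^{\nu}\binom sj4^j\Delta(2\Delta-1)^{\nu-1}$.*

For $s\ge\nu$, this is at most

$$
(8e\Delta s/\nu)^\nu.\tag{2}
$$

Write $z_j=e^{\mathrm i\theta_j}$ with $\theta\in[0,2\pi]^\nu$. Let $S=n+T+1=Rn$, and recall that $\nu=\Theta(nHD)$.

**Step 1: splines.** Call a function on $\mathbb R$ a *spline* if it is piecewise polynomial with $O(p)$ pieces of degree at most $p$. Continuity is not required. Each function below has a spline approximation with negligible error on the stated range.

- For $\cos$ and $\sin$ on $[0,2\pi]$, use a single Taylor polynomial.
- For $e^t$ on $t\le0$, use zero below $-p$ and Taylor polynomials between the breakpoints $-p,\dots,-1,0$.
- For $t^{-1}$ and $t^{-1/2}$ on $[1/4,2^p]$, expand at the midpoint of each interval $[2^j,2^{j+1}]$. The error is $O(3^{-p})$.
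- ReLU is already a spline. For SiLU on $\mathbb R$, use ReLU when $|t|\ge p$, and otherwise expand at the midpoints of unit intervals. SiLU is analytic and of size $O(p)$ on discs of radius $2$ around these midpoints, so the error there is $O(p4^{-p})$.

**Step 2: a surrogate model.** A *guess* consists of a sequence of at most $T$ non-answer tokens, and one integer $\mu$ for each layer, head and position.

Given a guess and $\theta$, the *surrogate* runs the forward pass on the prompt followed by the guessed tokens. It writes each softmax as $e^{s_j-\mu}\big(\sum_le^{s_l-\mu}\big)^{-1}$, and replaces every function from Step 1 by its spline. Call the integers *consistent* if each $\mu$ equals $\lceil\max_js_j\rceil$ for the surrogate's own scores. For given tokens and $\theta$, this determines the integers uniquely, layer by layer. Appending a token does not alter the earlier ones.

With consistent integers, the surrogate's states and logits are negligibly close to the true ones. To see this, induct over sublayers. The states have polynomial size, so $1+\|h\|^2\in[1,2^p]$. Every exponential has a nonpositive argument, and the largest argument in each softmax exceeds $-1$. Every softmax denominator therefore lies in $[1/4,2^p]$. All splines are thus used within their ranges, each sublayer introduces negligible error, and Lemma 1 applies.

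In particular, consistent integers lie in a fixed range of polynomial size. We restrict guesses to this range. Since $R\log d\le D$, the number of guesses is at most

$$
\exp(O(HS\log d))=\exp(O(nHD))=2^{O(\nu)}.\tag{3}
$$

A guess *accepts* $\theta$ if:

- $\theta\in[0,2\pi]^\nu$ and the integers are consistent;
- each guessed token maximizes the surrogate logits at the preceding position;
- YES maximizes the surrogate logits at the last position.

A token that maximizes the surrogate logits is within $1$ of the true maximum. So greedy decoding with the surrogate produces a run of the true model. It follows that **every YES prompt is accepted by some guess, and no NO prompt is accepted by any guess.**

**Step 3: the accepted sets have many components.** The $N^\nu$ points with all $\theta_j\in\{0,2\pi/N,\dots,2\pi(N-1)/N\}$ are YES prompts.

Suppose a connected set contains two of them. Its projection to a coordinate $j$ on which they differ is an interval, and this interval contains an odd multiple of $\pi/N$. The set then contains a point with $z_j^N=-1$. That point has $\Phi\ge2$, so it is a NO prompt.

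Hence, summed over all guesses, the accepted sets have at least $N^\nu$ connected components.

**Step 4: the accepted sets have few components.** Fix a guess and divide the surrogate into $5L+2$ stages. Each layer contributes five: normalization, exponentials, reciprocals, normalization and activations. The final normalization and the comparison of logits contribute two more.

At a spline stage, record the sign of every argument minus every breakpoint. At the last stage, record the signs of the differences between each chosen token's logit and all other logits at that position. Record also the signs of $\theta_j$ and $2\pi-\theta_j$.

A *cell* is the set of $\theta\in\mathbb R^\nu$ with a given complete record. The record determines consistency, because $-1$ and $0$ are breakpoints of the exponential spline. So the accepted set is a union of cells.

Once the records of earlier stages are fixed, the quantities tested at a stage are polynomials in $\theta$. Each stage multiplies degrees by $O(p)$, so all degrees are at most $\Delta=p^{O(L)}$, with an absolute constant in the exponent. The number of polynomials is at most

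$$
O(HS^2p)\le\nu\,(1+n/D)\,O(R^2p)
$$

at each of the $L$ exponential stages, and at most $O(Sdp)=\nu\,O(Rp)$ at every other stage.

Applying (2) stage by stage bounds the number of nonempty cells by

$$
\big[(1+n/D)^L(R\log d)^{O(L^2)}\big]^\nu .
$$

By induction over the stages, each cell is a single sign condition on all the polynomials selected by its record. One more application of (2) shows that it has at most $\big[(1+n/D)(R\log d)^{O(L)}\big]^\nu$ components.

Multiply these two bounds by (3) and compare with Step 3:

$$
N^\nu\le2^{O(\nu)}\big[(1+n/D)^{L+1}(R\log d)^{O(L^2)}\big]^\nu .
$$

Take $\nu$-th roots. The constants that depend on the model enter only as constant factors, and one more factor of $\log d$ absorbs them for large $d$. This proves the claim with $C_L=O(L^2)$. ∎

### A.5 Proof of Theorem 1 (Threshold at the Head Dimension)

Part 1 is Proposition 1.

For part 2, Proposition 3 with $K=1$ gives a two-layer cached model for a task with $N\ge D^\varepsilon/\log^2d$. Let $\delta=\varepsilon/(4C_L)$. Suppose an $L$-layer cache-free model solves this task with $R\le D^{2\delta}$. Then $R\le D/\log d$, so Proposition 4 and $n\le D$ give

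$$
N\le2^{L+1}D^{\varepsilon/2}\log^{C_L}d .
$$

This is impossible for large $d$, because $D\ge d^\alpha$. Hence $T\ge n(R-2)\ge nD^\delta$. ∎

### A.6 Proof of Theorem 2 (Price of a Long Cache)

Let

$$
C=C_L+2,\qquad K=L-2,\qquad n=\big\lfloor D(m/D)^\gamma/\log^Cd\big\rfloor .
$$

Since $1/4\le\gamma<1$ and $m/D\ge\log^{4C}d$, we have $D\le n\le m$. Proposition 3 gives an $(L-1)$-layer cached model $\mathcal A$ that solves $\mathrm{Roots}(n,b,N)$ with $T=0$, where

$$
N\ge(m/D)^{L-2}(\log d)^{-2(L-2)}.\tag{4}
$$

**Parts 1 and 3.** Proposition 2 gives an $L$-layer cache-free model $\mathcal B$ with $T=m+n+1\le2m+1$. Pad $\mathcal A$ with zeros to the shape of $\mathcal B$, and take its weights as the backbone. The added token has logit $0$ and the right answer has logit at least $2$. So the backbone with its cache still answers immediately. The model $\mathcal B$ is a weight update of this backbone.

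**Part 2.** Suppose a weight update solves the task with $T\le n$. Then $R\le3$. Since $\gamma(L+1)=L-2$, Proposition 4 gives

$$
N\le(2n/D)^{L+1}(3\log d)^{C_L}=O\big((m/D)^{L-2}(\log d)^{-2(L+1)}\big),
$$

which contradicts (4). Therefore $T\ge n+1>D(m/D)^\gamma/\log^Cd$. This is at least $m^\gamma$, because $D^{1-\gamma}\ge\log^Cd$ for large $d$. ∎
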